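# Unconditional convergence of the modulus iteration for implicit complementarity problems: a threshold at order six

Claude

*Autonomous unpublished manuscript*

**Abstract**

Modulus-based methods for the implicit complementarity problem rest on an inner iteration with a positive diagonal parameter matrix. We ask for which system matrices $A$ the unsplit form of this iteration converges unconditionally, that is, for every parameter matrix, right-hand side and initial vector. Positive-definite matrices and $H_+$-matrices have this property because they are diagonally stable. We prove that every unconditionally convergent matrix of order $n$ is a limit of diagonally stable matrices if and only if $n\le5$. For each $n\ge6$ there is an open set of further matrices, with a convergence estimate that holds for all parameter matrices. If $n\le5$, or if $A$ is positive-semidefinite of any order, then unconditional convergence holds exactly when $A$ is a $P$-matrix and $\det(A+\mathrm iT)\ne0$ for every nonsingular real diagonal matrix $T$. For general matrices of order $n\ge121$ this condition is not sufficient. Recognizing unconditional convergence is coNP-hard. In each of our convergence theorems, the inner–outer method also converges if the implicit mapping has a small enough Lipschitz constant and enough inner steps are taken.

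**MSC:** 65F10; 90C33; 15B48

**Keywords:** implicit complementarity problem; modulus-based iterative method; unconditional convergence; diagonal stability; $P$-matrix

## 1 Introduction

Given $A\in\mathbb R^{n\times n}$, $q\in\mathbb R^n$ and a mapping $m:\mathbb R^n\to\mathbb R^n$, the implicit complementarity problem (ICP) asks for $u\in\mathbb R^n$ with

$$u-m(u)\ge0,\qquad Au+q\ge0,\qquad (u-m(u))^T(Au+q)=0; \tag{1.1}$$

see [3]. For $m=0$ it is the linear complementarity problem (LCP) [4].

The modulus method for the LCP goes back to van Bokhoven [5] and was studied further by Schäfer [6]. With a positive diagonal parameter matrix $\Omega$ it reads

$$(\Omega+A)x^{(j+1)}=(\Omega-A)|x^{(j)}|-q. \tag{1.2}$$

Dong and Jiang [7] proved convergence for every $\Omega=\omega I$ when $A$ is symmetric positive-definite. Bai [8] introduced matrix splittings and treated positive-definite matrices and $H_+$-matrices. Hong and Li [2] used these schemes as inner iterations for the ICP, and multisplitting and two-step variants followed [9, 10]; see [11] for a recent survey of the LCP methods. Wang, Cao and Shi [1] set out to complete the convergence theory for the ICP. They gave a general sufficient condition and specialized it to the same two classes of matrices.

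This leaves open whether the two classes reflect a limit of the method or only a limit of its analysis. Both lie in the set $\mathcal D_n$ of *diagonally stable* matrices, those for which $DA$ is positive-definite for some positive diagonal $D$. On $\mathcal D_n$, iteration (1.2) is a contraction in a weighted Euclidean norm for every $\Omega$. Up to a row scaling, this is the classical estimate for Peaceman–Rachford splitting [12]. We know of no earlier converse, and of no theorem that gives convergence for every $\Omega$ and $q$ outside $\mathcal D_n$.

Let $\mathcal U_n$ be the set of matrices for which (1.2) converges for all $\Omega$, $q$ and $x^{(0)}$, to a limit independent of $x^{(0)}$. We compare $\mathcal U_n$ with $\mathcal D_n$, with its closure $\overline{\mathcal D}_n$, and with the condition

$$A\text{ is a }P\text{-matrix, and }\det(A+\mathrm iT)\ne0\text{ for every nonsingular real diagonal }T. \tag{1.3}$$

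Our results are the following.

1. Condition (1.3) is necessary for $A\in\mathcal U_n$. It is sufficient if $A\in\overline{\mathcal D}_n$, in particular if $A$ is positive-semidefinite (Lemma 3.2 and Theorem 4.2).
2. For $n\le5$, condition (1.3) characterizes $\mathcal U_n$, and $\mathcal D_n\subseteq\mathcal U_n\subseteq\overline{\mathcal D}_n$ (Theorem 4.4).
3. For every $n\ge6$, the set $\mathcal U_n\setminus\overline{\mathcal D}_n$ has nonempty interior (Theorem 4.5).
4. For $n\ge121$, condition (1.3) is not sufficient. Deciding membership in $\mathcal U_n$, with $n$ part of the input, is coNP-hard even for positive-semidefinite $P$-matrices (Theorems 4.6 and 4.7).

Lemma 3.1 transfers each convergence statement to the ICP, under a bound on the Lipschitz constant of $m$.

The linear algebra in these results is close to the theory of the complex structured singular value [15–17]. There it is known that the diagonal scaling bound is exact for few blocks and inexact for many [15, 16], and that exact computation is NP-hard [18]. We claim no novelty for those phenomena. They concern linear systems, however, and describe (1.2) only while the signs of the iterates stay fixed.

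The main step here is Theorem 4.1, which passes from such linear information to global convergence. It applies when (1.2) is not nonexpansive in any diagonally weighted Euclidean norm, and its hypotheses can be verified uniformly over the noncompact set of all $\Omega$. The proof combines a componentwise energy balance like that for wave digital filters [22], averaging in the spirit of Baillon's ergodic theorem [21], and an inequality of Boyd and Doyle [20].

Section 2 collects notation and lemmas. Section 3 states the method and derives the necessary condition. Section 4 contains the convergence analysis, and Section 5 concludes.

## 2 Preliminaries

Inequalities and absolute values of vectors and matrices are taken entrywise. We write $\|\cdot\|$ for the Euclidean norm, $\|x\|_\Omega=\|\Omega^{1/2}x\|$, and $\rho(\cdot)$ for the spectral radius. A *signature matrix* is a diagonal matrix with diagonal entries $\pm1$.

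A real matrix $A$, not necessarily symmetric, is *positive-definite* if $z^TAz>0$ for all real $z\ne0$, and *positive-semidefinite* if $z^TAz\ge0$ for all real $z$. It is a *$P$-matrix* if all its principal minors are positive. It is an *$H_+$-matrix* if its diagonal is positive and its comparison matrix $\langle A\rangle$ is a nonsingular $M$-matrix. Nonsingular $M$-matrices are diagonally stable [14, Chapter 6]. So are $H_+$-matrices, because $z^TDAz\ge|z|^TD\langle A\rangle|z|$.

Let $\mathcal C_n$ be the set of real matrices $A$ such that

$$\max_i\operatorname{Re}\big(\bar z_i(Az)_i\big)>0\qquad\text{for all }z\in\mathbb C^n\setminus\{0\}.$$

**Lemma 2.1** ([4, Section 3.3]) *The following are equivalent: $A$ is a $P$-matrix; $\max_i z_i(Az)_i>0$ for all real $z\ne0$; the LCP has exactly one solution for every $q$. In this case the solution is a continuous, piecewise linear function of $q$.*

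It follows that $\mathcal D_n\subseteq\mathcal C_n$ and that every matrix in $\mathcal C_n$ satisfies (1.3).

**Lemma 2.2** ([13]) *A matrix $A$ is diagonally stable if and only if $AY$ has a positive diagonal entry for every nonzero symmetric positive-semidefinite matrix $Y$.*

**Lemma 2.3** ([20]) *Let $h(\zeta)=\sum_{l\ge0}h_l\zeta^l$ be a quotient of real polynomials of degree at most $n$, with no pole in $|\zeta|\le1$. Then*

$$\sum_{l\ge0}|h_l|\le(2n+1)\max_{|\zeta|\le1}|h(\zeta)|.$$

The next lemma is a variant of the boundary tests for multivariable stability [23]. It needs a separate proof because (1.3) says nothing about zero or infinite entries of $T$.

**Lemma 2.4** *Let $A$ satisfy (1.3). Then $\det(A'+\Delta)\ne0$ for every principal submatrix $A'$ of $A$ and every complex diagonal $\Delta$ whose diagonal entries have positive real parts.*

*Proof* Call a polynomial *full* if it is affine in each variable and every squarefree monomial, including $1$, has a positive coefficient. Let each variable range over either $\mathbb C$ or $\mathrm i\mathbb R$. We claim that the zero set of a full polynomial has real codimension at least two.

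With no variables the zero set is empty. Otherwise write the polynomial as $p_0+\delta p_1$, where $p_0,p_1$ are full in the remaining variables. The zeros with $p_1=0$ have codimension at least two by induction. The other zeros lie on the graph $\delta=-p_0/p_1$, which has codimension two if $\delta$ ranges over $\mathbb C$. If $\delta$ ranges over $\mathrm i\mathbb R$, these zeros form a graph over a subset of $\{\operatorname{Re}(p_0\bar p_1)=0\}$. This algebraic set is proper because it omits the origin. The claim follows.

Since $A$ is a $P$-matrix, $p=\det(A+\operatorname{diag}(\delta_1,\dots,\delta_n))$ is full. We show by induction on $r$ that $p\ne0$ whenever $\delta_1,\dots,\delta_r$ have positive real parts and $\delta_{r+1},\dots,\delta_n\in\mathrm i\mathbb R\setminus\{0\}$. The case $r=0$ is (1.3).

For $r\ge1$ write $p=p_0+\delta_rp_1$, and let $O$ be a connected component of the range of the other variables. By the claim, removing the algebraic set $\{p_0p_1=0\}$ leaves a connected dense subset of $O$. On this subset $\operatorname{Re}(p_0\bar p_1)\ne0$. Otherwise $\delta_r=-p_0/p_1$ would be a nonzero imaginary root, contrary to the induction hypothesis. Moreover, $\operatorname{Re}(p_0\bar p_1)>0$ near the origin, which lies in the closure of $O$. Hence $\operatorname{Re}(p_0\bar p_1)\ge0$ on $O$.

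Suppose now that $p=0$ with $\operatorname{Re}\delta_r>0$. The induction hypothesis excludes $p_0=p_1=0$, so $p_1\ne0$. Then $\operatorname{Re}(p_0\bar p_1)=-|p_1|^2\operatorname{Re}\delta_r<0$, a contradiction. The case $r=n$ proves the lemma for $A'=A$.

For a smaller $A'$, divide $p$ by the variables outside $A'$ and let them tend to $+\infty$. The locally uniform limit $\det(A'+\Delta)$ is not identically zero, so it has no zeros in the product of half-planes by Hurwitz's theorem. □

Our examples use the Cayley transform.

**Lemma 2.5** *Let $C\in\mathbb R^{n\times n}$, and suppose that $|Cv|\ge|v|$ has no real solution $v\ne0$. Then $A=(I-C)(I+C)^{-1}$ is a $P$-matrix, and $(I+A)^{-1}(I-A)=C$. If there is no complex solution $v\neq0$ either, then $A\in\mathcal C_n$. If $\|C\|\le1$, then $A$ is positive-semidefinite.*

*Proof* The hypothesis makes $I+C$ nonsingular. We have $I+A=2(I+C)^{-1}$ and $I-A=2C(I+C)^{-1}$, which gives the formula for $C$. For $z=(I+C)v$ we have $Az=(I-C)v$, and hence

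$$\operatorname{Re}\big(\bar z_i(Az)_i\big)=|v_i|^2-|(Cv)_i|^2.$$

The other assertions follow from this identity and Lemma 2.1. □

## 3 The modulus iteration for ICP

We study the method of [2] in the form given in [1, Method 3.2], with the trivial splitting $A=A-0$. Let $\gamma>0$.

**Method 3.1** ([1, 2])

Step 1: *Choose $u^{(0)}\in\mathbb R^n$ and set $k:=0$.*

Step 2: *Set $x^{(0,k)}=\frac\gamma2\big(u^{(k)}-m(u^{(k)})-\Omega^{-1}(Au^{(k)}+q)\big)$. For $j=0,\dots,j_k-1$ solve*

$$(\Omega+A)x^{(j+1,k)}=(\Omega-A)|x^{(j,k)}|-\gamma\big(Am(u^{(k)})+q\big).$$

Step 3: *Set $u^{(k+1)}=\frac1\gamma\big(|x^{(j_k,k)}|+x^{(j_k,k)}\big)+m(u^{(k)})$, increase $k$ by one, and go to Step 2.*

The inner iteration is (1.2) with a right-hand side that changes with $k$. We therefore require convergence for every right-hand side.

**Definition 3.1** The pair $(A,\Omega)$ is *globally convergent* if $\Omega+A$ is nonsingular and, for every $q$, all sequences generated by (1.2) converge to one vector $x^{(*)}$. The matrix $A$ is *unconditionally convergent*, written $A\in\mathcal U_n$, if this holds for every positive diagonal $\Omega$.

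The fixed points $x$ of (1.2) correspond bijectively to the solutions $u$ of the LCP, through $u=|x|+x$ and $Au+q=\Omega(|x|-x)$. By Lemma 2.1, global convergence forces $A$ to be a $P$-matrix.

Our convergence theorems give estimates of the form

$$\|x^{(j)}-x^{(*)}\|\le K\varrho^{\,j}\|x^{(0)}-x^{(*)}\|,\qquad \varrho<1, \tag{3.1}$$

with $K,\varrho$ independent of $q$ and $x^{(0)}$. Such an estimate passes to the ICP by a perturbation argument of the kind used in [1, 2].

For a $P$-matrix $A$ and an index set $\alpha$, define the matrix $\Pi_\alpha$ by $(A\Pi_\alpha y)_i=0$ for $i\in\alpha$ and $(\Pi_\alpha y)_i=y_i$ for $i\notin\alpha$. Put $\chi=\max_\alpha\|\Pi_\alpha\|$.

**Lemma 3.1** *Assume (3.1), and let $\|m(u)-m(u')\|\le\lambda\|u-u'\|$ on $\mathbb R^n$, where $\lambda\chi<1$. Then the ICP (1.1) has a unique solution $u^{(*)}$. If*

$$4K\varrho^{\,j_k}\|I-\Omega^{-1}A\|\le1-\lambda\chi\quad\text{for all }k,$$

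*then Method 3.1 satisfies $\|u^{(k+1)}-u^{(*)}\|\le\frac{1+\lambda\chi}2\|u^{(k)}-u^{(*)}\|$.*

*Proof* Let $\Psi(y)$ be the solution of (1.1) for the constant mapping $m\equiv y$. By Lemma 2.1, $\Psi$ is continuous and piecewise affine. Its linear parts are among the $\Pi_\alpha$, so it is $\chi$-Lipschitz. Thus $\Psi\circ m$ is a contraction, and its fixed point is the unique solution $u^{(*)}$.

Put $\hat u=\Psi(m(u^{(k)}))$. Then $\|\hat u-u^{(*)}\|\le\lambda\chi\|u^{(k)}-u^{(*)}\|$, so $\|u^{(k)}-\hat u\|\le2\|u^{(k)}-u^{(*)}\|$. The fixed point $\hat x$ of Step 2 satisfies

$$x^{(0,k)}-\hat x=\tfrac\gamma2(I-\Omega^{-1}A)(u^{(k)}-\hat u).$$

Therefore

$$\|u^{(k+1)}-\hat u\|\le\tfrac2\gamma\|x^{(j_k,k)}-\hat x\|\le\tfrac{1-\lambda\chi}2\|u^{(k)}-u^{(*)}\|.$$

The triangle inequality finishes the proof. □

Write $C=C_\Omega=(\Omega+A)^{-1}(\Omega-A)$. For diagonal $S$ and $\zeta\in\mathbb C$,

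$$(I-\zeta SC)(I+\Omega^{-1}A)=(I-\zeta S)+(I+\zeta S)\Omega^{-1}A. \tag{3.2}$$

If $S$ is a signature matrix and $\zeta=\pm1$, the determinant of (3.2) is $2^n$ times the principal minor of $\Omega^{-1}A$ on $\{i:\zeta S_{ii}=1\}$.

Also, for real $v$ and $z=v+Cv$ we have $Az=\Omega(v-Cv)$. Hence, for positive diagonal $D$,

$$\|v\|_{D\Omega}^2-\|Cv\|_{D\Omega}^2=z^TDAz. \tag{3.3}$$

**Lemma 3.2** *The following statements hold.*

(a) *If $C_\Omega S$ has an eigenvalue of modulus one for some signature matrix $S$, then $(A,\Omega)$ is not globally convergent.*

(b) *Let $A$ be a $P$-matrix with $\det(A+\mathrm iT)=0$ for a nonsingular real diagonal $T$. Then, for $\Omega=|T|$ and some $q$, iteration (1.2) has an orbit of period four. In particular, (1.3) is necessary for $A\in\mathcal U_n$.*

(c) *If (1.3) holds, then $\rho(C_\Omega S)<1$ for every $\Omega$ and every signature matrix $S$.*

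*Proof* (a) There is a real vector $e$ for which $(CS)^je$ is bounded and does not tend to zero. Choose $q$ so that $x^{(*)}=S(1,\dots,1)^T$ is a fixed point. For small $t>0$, the vectors $x^{(*)}+t(CS)^je$ all have the signs of $x^{(*)}$. They form an orbit of (1.2) that does not converge to $x^{(*)}$.

(b) For a signature matrix $S$ and $\zeta\ne\pm1$, identity (3.2) shows that $I-\zeta SC$ is singular exactly when

$$\det(A+\Delta)=0,\qquad\Delta=\Omega(I-\zeta S)(I+\zeta S)^{-1}.$$

Choose $\Omega S=-T$ and $\zeta=\mathrm i$. Then $\Delta=\mathrm iT$, so $CS$ has the eigenvalue $-\mathrm i$. In the construction of (a) we may therefore take $e\ne0$ with $(CS)^2e=-e$.

(c) We show that $I-\zeta SC$ is nonsingular for $|\zeta|\le1$. If $|\zeta|<1$, the diagonal entries of $\Delta$ have positive real parts, and Lemma 2.4 applies. If $|\zeta|=1$ and $\zeta\ne\pm1$, they are imaginary and nonzero, and (1.3) applies. If $\zeta=\pm1$, the determinant of (3.2) is positive because $A$ is a $P$-matrix. □

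## 4 Convergence analysis

We first prove a general estimate. Its constants must not deteriorate when entries of $\Omega=\operatorname{diag}(\omega_i)$ tend to zero or infinity, so we normalize as follows:

$$\theta_i=\min\{\omega_i,1\},\qquad\theta_i'=\min\{\omega_i^{-1},1\},\qquad\tau_i=\max\{\omega_i,\omega_i^{-1}\},\qquad\tau=\max_i\tau_i.$$

Then $\theta_i'=\theta_i/\omega_i$, $\tau_i\theta_i\theta_i'=1$ and $\tau_i\theta_i^2=\omega_i$. Put $\Theta=\operatorname{diag}(\theta_i)$ and $\Theta'=\operatorname{diag}(\theta_i')$.

For a diagonal matrix $S$ with entries in $\{-1,0,1\}$, let $W_S$ be the diagonal matrix whose $i$th entry is $\tau_i$ if $S_{ii}\ne0$ and $1$ otherwise. Define

$$M_S(\zeta)=W_S\big[\Theta(I-\zeta S)+\Theta'(I+\zeta S)A\big].$$

By (3.2), $M_S(\zeta)=W_S\Theta(I-\zeta SC)(I+\Omega^{-1}A)$.

Assume that for some $\Gamma\ge1$ and $0\le\varepsilon\le1$ we have

$$\|A\|\le\Gamma,\qquad\|z\|^2\le\Gamma\max_iz_i(Az)_i,\qquad\|M_S(\zeta)^{-1}\|\le\Gamma \tag{4.1}$$

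and

$$z^TAz\ge-\varepsilon\|z\|^2, \tag{4.2}$$

for all $z\in\mathbb R^n$, all such $S$ and all $|\zeta|\le1$. Until the end of the proof of Theorem 4.1, the letter $c\ge1$ denotes constants that depend only on $n$ and $\Gamma$ and may change from line to line. We number the coordinates so that $\tau_1\le\dots\le\tau_n$.

By (4.1), $A$ is a $P$-matrix, so (1.2) has a unique fixed point $x^{(*)}$. Set

$$y^{(j)}=\Theta(x^{(j)}-x^{(*)}),\qquad v^{(j)}=\Theta(|x^{(j)}|-|x^{(*)}|),\qquad z^{(j)}=\Theta^{-1}(v^{(j)}+y^{(j+1)}).$$

Subtracting the fixed-point equation from (1.2) gives $\Theta'Az^{(j)}=v^{(j)}-y^{(j+1)}$. Thus

$$v^{(j)}=v(z^{(j)}),\qquad y^{(j+1)}=y(z^{(j)}), \tag{4.3}$$

where $v(z)=\frac12(\Theta+\Theta'A)z$ and $y(z)=\frac12(\Theta-\Theta'A)z$. Since $|v^{(j)}|\le|y^{(j)}|$, condition (4.1) with $S=0$ yields

$$\|z^{(j)}\|\le c\|y^{(j)}\|,\qquad\|y^{(j+1)}\|\le c\|z^{(j)}\|. \tag{4.4}$$

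Choose $s_i=\pm1$ with $s_ix_i^{(*)}=|x_i^{(*)}|$. Put $b_i=\theta_i|x_i^{(*)}|$ and $f_i^{(j)}=\theta_i(|x_i^{(j)}|-s_ix_i^{(j)})$. Omitting the index $j$, we have

$$v_i-s_iy_i=f_i\ge0,\qquad v_i+s_iy_i\ge-2b_i,\qquad v_i\ge-b_i,\qquad y_i^2-v_i^2=2b_if_i. \tag{4.5}$$

Let $Q_i(z)=z_i(Az)_i$. Put $t_i(z)=(Az)_i$ if $\omega_i\ge1$, and $t_i(z)=z_i$ otherwise. Direct substitution gives

$$Q_i(z)=\tau_i\big(v_i(z)^2-y_i(z)^2\big)=2v_i(z)t_i(z)-\tau_i^{-1}t_i(z)^2. \tag{4.6}$$

The number $\tau_i$ acts as the time scale of coordinate $i$. We fix $r\in\{1,\dots,n\}$ and treat the slower coordinates $i>r$ as a perturbation. By (4.6),

$$\sum_{i\le r}Q_i(z)=R(z)-\varepsilon\|z\|^2-2\sum_{i>r}v_i(z)t_i(z), \tag{4.7}$$

where

$$R(z)=z^TAz+\varepsilon\|z\|^2+\sum_{i>r}\tau_i^{-1}t_i(z)^2.$$

By (4.2), the quadratic form $R$ is nonnegative, and hence convex. Define

$$E_r^{(j)}=\sum_{i\le r}\tau_i\big(y_i^{(j)}\big)^2,\qquad g^{(j)}=\Big(\sum_{i>r}\big(y_i^{(j)}\big)^2\Big)^{1/2},\qquad p^{(j)}=\varepsilon\|y^{(j)}\|^2+g^{(j)}\|y^{(j)}\|.$$

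In particular, $E_n^{(j)}=\|x^{(j)}-x^{(*)}\|_\Omega^2$. By (4.5) and (4.6),

$$E_r^{(j+1)}=E_r^{(j)}-2\sum_{i\le r}\tau_ib_if_i^{(j)}-\sum_{i\le r}Q_i(z^{(j)}).$$

Using (4.7) and (4.4), we obtain

$$E_r^{(j+1)}+2\sum_{i\le r}\tau_ib_if_i^{(j)}+R(z^{(j)})\le E_r^{(j)}+cp^{(j)}. \tag{4.8}$$

This inequality gives no strict decrease. The next lemma supplies one over a number of steps proportional to $\tau_r$.

**Lemma 4.1** *Under (4.1) and (4.2), for all integers $l\ge0$ and $L\ge\tau_r$,*

$$E_r^{(l+L)}\le\frac{c\tau_r}{L}E_r^{(l)}+c\sum_{j=l}^{l+L-1}p^{(j)}.$$

*Proof* We may take $l=0$. Choose $h>0$ with $Lh^2\ge E_r^{(0)}+\sum_{j<L}p^{(j)}$. In this proof a bar denotes the average over $j=0,\dots,L-1$. Sum (4.8), and use the convexity of $R$ and the inequality $(g^{(j)})^2\le p^{(j)}$. This gives

$$E_r^{(j)}\le cLh^2\quad(0\le j\le L),\qquad\tau_ib_i\bar f_i\le ch^2\quad(i\le r),\qquad R(\bar z)\le ch^2,\qquad\bar g\le h. \tag{4.9}$$

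Since $\tau_i\le L$ for $i\le r$, the first bound implies

$$\tau_i|y_i^{(j)}|\le cLh\qquad(i\le r,\ 0\le j\le L). \tag{4.10}$$

*Step 1: the average of $z^{(j)}$ is small.* Put $\beta=h^2+h\|\bar z\|$. By (4.3),

$$v(\bar z)=\bar v,\qquad y(\bar z)=\bar y+L^{-1}(y^{(L)}-y^{(0)}).$$

Let $i\le r$. Averaging the first two relations of (4.5) gives

$$\tau_i(\bar v_i^2-\bar y_i^2)=\tau_i\bar f_i(\bar v_i+s_i\bar y_i)\ge-2\tau_ib_i\bar f_i\ge-ch^2.$$

By (4.10),

$$\tau_i\big(\bar y_i^2-y_i(\bar z)^2\big)\ge-2\tau_i|y_i(\bar z)|\,|y_i(\bar z)-\bar y_i|\ge-ch\|\bar z\|.$$

Adding these inequalities and using (4.6), we find $Q_i(\bar z)\ge-c\beta$ for $i\le r$.

For $i>r$ we have $|\bar v_i|\le\bar g\le h$. Hence (4.6) gives $Q_i(\bar z)\le c\beta$ for $i>r$, while (4.7) and (4.9) give $\sum_{i\le r}Q_i(\bar z)\le c\beta$. Together with the lower bounds, this shows that $Q_i(\bar z)\le c\beta$ for every $i$. By (4.1), $\|\bar z\|^2\le c\beta$, and so

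$$\|\bar z\|\le ch,\qquad\|\bar v\|\le ch. \tag{4.11}$$

*Step 2: the average of $\|z^{(j)}\|$ is small.* Let $S_{ii}=s_i$ if $i\le r$ and $b_i>h$, and let $S_{ii}=0$ otherwise. Define

$$d^{(0)}=2W_Sv^{(0)},\qquad d^{(j)}=2W_S(v^{(j)}-Sy^{(j)})\quad(j\ge1).$$

We claim that $\sum_{j<L}|d_i^{(j)}|\le cLh$ for every $i$. There are three cases.

- If $i\le r$ and $b_i>h$, the sum is at most $2\tau_i|y_i^{(0)}|+2L\tau_i\bar f_i$. Apply (4.10) and (4.9).
- If $i\le r$ and $b_i\le h$, then $|v_i^{(j)}|\le v_i^{(j)}+2h$ by (4.5). The sum is at most $2L(\bar v_i+2h)$. Apply (4.11).
- If $i>r$, the sum is at most $2L\bar g\le2Lh$.

By (4.3), we have the identity of formal power series

$$M_S(\zeta)\sum_{j\ge0}z^{(j)}\zeta^j=\sum_{j\ge0}d^{(j)}\zeta^j.$$

Write $M_S(\zeta)^{-1}=\sum_kH_k\zeta^k$. Its entries are quotients of real polynomials of degree at most $n$, and they are bounded by $\Gamma$ on the closed unit disc. Lemma 2.3 gives $\sum_k\|H_k\|\le c$. Since $z^{(j)}=\sum_{k\le j}H_kd^{(j-k)}$, it follows that

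$$\sum_{j<L}\|z^{(j)}\|\le cLh.$$

*Step 3.* Some $j<L$ therefore satisfies $\|z^{(j)}\|\le ch$. By (4.4), $E_r^{(j+1)}\le c\tau_rh^2$. Applying (4.8) to the remaining steps gives

$$E_r^{(L)}\le c\tau_rh^2+c\sum_{j<L}p^{(j)}.$$

Now let $Lh^2$ decrease to $E_r^{(0)}+\sum_{j<L}p^{(j)}$, and use $\tau_r\le L$. □

Applying the lemma at all $n$ time scales gives the general result.

**Theorem 4.1** *For every $n$ and $\Gamma$ there are $\varepsilon_0>0$ and $c\ge1$ with the following property. If $(A,\Omega)$ satisfies (4.1), and (4.2) holds with $\varepsilon\le\varepsilon_0$, then for all $q$ and $x^{(0)}$,*

$$\|x^{(j)}-x^{(*)}\|_\Omega\le c\,e^{-j/(c\tau)}\,\|x^{(0)}-x^{(*)}\|_\Omega. \tag{4.12}$$

*Proof* Fix $r$ and an integer $J\ge1$. Take $L=\lceil2c\tau_r\rceil$, with $c$ from Lemma 4.1, so that the factor of $E_r^{(l)}$ there is at most $1/2$. Summing over the multiples of $L$ gives

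$$\sum_{k:\,kL<J}E_r^{(kL)}\le2E_n^{(0)}+c\sum_{j<J}p^{(j)}.$$

Between consecutive multiples of $L$ we use (4.8). Hence

$$\sum_{j<J}E_r^{(j)}\le c\tau_r\Big(E_n^{(0)}+\sum_{j<J}p^{(j)}\Big). \tag{4.13}$$

Define $Y_r\ge0$ by $Y_r^2=\sum_{j<J}\sum_{i\ge r}(y_i^{(j)})^2$, and put $Y_{n+1}=0$. We may assume $Y_1>0$. Since $\tau_r(y_r^{(j)})^2\le E_r^{(j)}$, the factor $\tau_r$ in (4.13) cancels. The Cauchy–Schwarz inequality then gives

$$Y_r^2-Y_{r+1}^2\le c\big(E_n^{(0)}+\varepsilon Y_1^2+Y_1Y_{r+1}\big).$$

With $\eta_r=Y_r/Y_1\le1$ and $\sigma=\varepsilon+E_n^{(0)}/Y_1^2$, we obtain

$$\eta_{n+1}=0,\qquad\eta_r\le\sqrt{c(\sigma+\eta_{r+1})}\quad(1\le r\le n),\qquad\eta_1=1.$$

The $n$-fold iterate of $\eta\mapsto\sqrt{c(\sigma+\eta)}$, started at zero, tends to zero with $\sigma$. Therefore $\sigma\ge\sigma_0$ for some $\sigma_0\in(0,1]$ that depends only on $n$ and $\Gamma$.

Take $\varepsilon_0=\sigma_0/2$. Then $Y_1^2\le2E_n^{(0)}/\sigma_0$ for every $J$. Any iterate can serve as the initial vector, so

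$$\sum_{j\ge l}\|y^{(j)}\|^2\le cE_n^{(l)}\qquad(l\ge0).$$

This has two consequences. First, (4.8) with $r=n$ gives $E_n^{(j)}\le cE_n^{(l)}$ for $j\ge l$. Second, $E_n^{(l)}\le\tau\|y^{(l)}\|^2$ gives $\sum_lE_n^{(l)}\le c\tau E_n^{(0)}$. Together they imply

$$(j+1)E_n^{(j)}\le c\tau E_n^{(0)}.$$

Thus $E_n$ is halved every $\lceil2c\tau\rceil$ steps and grows by at most a constant factor in between. This proves (4.12). □

### 4.1 The case of positive-semidefinite matrix

The set $\overline{\mathcal D}_n$ contains every matrix $A$ for which $DA$ is positive-semidefinite for some positive diagonal $D$. On this set, stability in each orthant decides global convergence.

**Theorem 4.2** *Let $A\in\overline{\mathcal D}_n$, and let $\Omega$ be a positive diagonal matrix. Then $(A,\Omega)$ is globally convergent if and only if*

$$\rho(C_\Omega S)<1\quad\text{for every signature matrix }S. \tag{4.14}$$

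*In that case (3.1) holds. Consequently, a matrix $A\in\overline{\mathcal D}_n$ is unconditionally convergent if and only if it satisfies (1.3).*

*Proof* The principal minors of $A$ are nonnegative, so $\Omega+A$ is nonsingular. By (3.3) and continuity, $\rho(CS)\le1$ for every signature matrix $S$. Hence (4.14) is necessary by Lemma 3.2(a).

Assume (4.14). By (3.2) with $\zeta=1$, no principal minor of $A$ vanishes. Thus $A$ is a $P$-matrix.

Suppose first that $A$ is irreducible. Take $A_k\to A$ and positive diagonal matrices $D_k$ such that $D_kA_k$ is positive-definite and $\|D_k\|=1$. A subsequence of the $D_k$ converges to some $D=\operatorname{diag}(d_i)\ge0$, $D\ne0$, and $DA+A^TD$ is positive-semidefinite. If $d_i=0$, the $i$th diagonal entry of this symmetric matrix vanishes, and so does its $i$th row. Then $a_{li}=0$ whenever $d_l>0$ and $d_i=0$. By irreducibility, all $d_i$ are positive.

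Replacing $(A,\Omega,q)$ by $(DA,D\Omega,Dq)$ does not change (1.2). We may therefore assume that $A$ is positive-semidefinite. By (3.3), the matrix $C$ and the iteration map are nonexpansive in $\|\cdot\|_\Omega$.

Let $S$ be diagonal with entries in $\{-1,0,1\}$. Suppose that $CSe=\mu e$ with $e\ne0$ and $|\mu|\ge1$. Then $\|Se\|_\Omega\ge\|e\|_\Omega$, so $e_i=0$ wherever $S_{ii}=0$. Changing these entries of $S$ to $1$ contradicts (4.14). Hence $\rho(CS)<1$, and $M_S(\zeta)$ is nonsingular for $|\zeta|\le1$. By compactness, (4.1) holds for some $\Gamma$. Theorem 4.1 with $\varepsilon=0$ now gives (3.1).

In general, permute $A$ to block upper triangular form with irreducible diagonal blocks. Then $C$ has the same block form. Each diagonal block of $A$ is a limit of diagonally stable matrices and inherits (4.14).

Consider one block, and freeze the later blocks at their values in $x^{(*)}$. The result is an iteration (1.2) for that block. By the irreducible case, its map is nonexpansive in a weighted Euclidean norm, and a fixed number $L$ of its steps halves the error. The true iteration differs from it by a term bounded by a constant times the errors in the later blocks. So the errors $e^{(j)}$ in this block and $\tilde e^{(j)}$ in the later blocks satisfy, in that norm,

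$$\|e^{(l+L)}\|\le\tfrac12\|e^{(l)}\|+K'\sum_{j=l}^{l+L-1}\|\tilde e^{(j)}\|,$$

where $L$ and $K'$ depend only on $A$ and $\Omega$. For fewer than $L$ steps the same bound holds with $1$ in place of $1/2$. Induction from the last block to the first gives (3.1).

The final assertion follows from Lemma 3.2(b) and (c). □

If (1.3) is strengthened to membership in $\mathcal C_n$, then semidefiniteness may be violated by an amount that does not depend on $\Omega$.

**Theorem 4.3** *Let $A_0\in\mathcal C_n$, and let $DA_0$ be positive-semidefinite for some positive diagonal $D$. Then there are a neighborhood $\mathcal N$ of $A_0$ and a constant $c$ such that (4.12) holds for all $A\in\mathcal N$, all positive diagonal $\Omega$, all $q$ and all $x^{(0)}$. In particular, $\mathcal N\subseteq\mathcal U_n$.*

*Proof* Scaling by $D$ preserves $\mathcal C_n$, and it changes $\tau$ and $\|\cdot\|_\Omega$ by bounded factors. So let $D=I$.

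Consider the compact set of pairs of complex diagonal matrices $\Delta=\operatorname{diag}(\delta_i)$, $\Delta'=\operatorname{diag}(\delta_i')$ with

$$|\delta_i|+|\delta_i'|=1,\qquad\operatorname{Re}(\delta_i\bar\delta_i')\ge0.$$

If $(\Delta+\Delta'A_0)z=0$, then each pair $(z_i,(A_0z)_i)$ is a multiple of $(\delta_i',-\delta_i)$. Hence $\operatorname{Re}(\bar z_i(A_0z)_i)\le0$ for all $i$, and $z=0$. By compactness, there are $\Gamma$ and a neighborhood of $A_0$ on which $\|(\Delta+\Delta'A)^{-1}\|\le\Gamma$ for all these pairs, and on which the first two conditions of (4.1) hold.

The coefficients of $I$ and $A$ in row $i$ of $M_S(\zeta)$ are

$$\delta_i=(W_S)_{ii}\,\theta_i(1-\zeta S_{ii}),\qquad\delta_i'=(W_S)_{ii}\,\theta_i'(1+\zeta S_{ii}).$$

For $|\zeta|\le1$ they satisfy $\operatorname{Re}(\delta_i\bar\delta_i')\ge0$. They also satisfy $|\delta_i|+|\delta_i'|\ge1$. Indeed, if $S_{ii}=0$, use $\theta_i+\theta_i'\ge1$. If $S_{ii}\ne0$, use $\tau_i\theta_i\ge1$, $\tau_i\theta_i'\ge1$ and $|1-\zeta|+|1+\zeta|\ge2$.

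Thus $M_S(\zeta)$ arises from one of the normalized matrices $\Delta+\Delta'A$ by multiplying its rows by numbers that are at least one. The third condition of (4.1) therefore holds with the same $\Gamma$ for every $\Omega$. Finally, (4.2) holds with $\varepsilon=\|A-A_0\|$. Shrink the neighborhood so that $\varepsilon\le\varepsilon_0$, and apply Theorem 4.1. □

**Remark 4.1** Under Theorem 4.3, estimate (3.1) holds with $K=c\tau$ and $\varrho=e^{-1/(c\tau)}$. By Lemma 3.1, if $\lambda\chi<1$, then Method 3.1 solves the ICP for every $\Omega$ with

$$O\Big(\tau\log\frac{2\tau}{1-\lambda\chi}\Big)$$

inner steps per outer step. The implied constant depends only on $A_0$ and $D$.

### 4.2 The case of order at most five

In small orders the necessary condition (1.3) already forces $A\in\overline{\mathcal D}_n$. The proof uses the standard rank reduction for semidefinite systems [19].

**Theorem 4.4** *Let $n\le5$. A matrix $A\in\mathbb R^{n\times n}$ is unconditionally convergent if and only if it satisfies (1.3), and then (3.1) holds for every $\Omega$. Moreover,*

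$$\mathcal D_n\subseteq\mathcal U_n\subseteq\overline{\mathcal D}_n,$$

*and $\mathcal D_n$ is the interior of $\mathcal U_n$.*

*Proof* Let $A$ satisfy (1.3), and let $t>0$. We show that $A+2tI\in\mathcal D_n$.

Suppose not. By Lemma 2.2, there is a nonzero symmetric positive-semidefinite $Y$ such that $(A+2tI)Y$ has a nonpositive diagonal. Put $B=A+tI$. The diagonal of $BY$ is then a vector $d\le0$ with $d\ne0$.

Among all symmetric positive-semidefinite $Y$ for which $BY$ has diagonal $d$, choose one of least rank $r$. Since $d\ne0$, we have $r\ge1$. Write $Y=UU^T$ with $U\in\mathbb R^{n\times r}$.

If $r\ge3$, the symmetric $r\times r$ matrices form a space of dimension at least $6>n$. Hence $BUXU^T$ has zero diagonal for some symmetric $X\ne0$. Scale $X$ so that an eigenvalue of largest modulus equals $1$. Then $U(I-X)U^T$ is admissible and has smaller rank, a contradiction. So $r\le2$.

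It follows that $Y=\operatorname{Re}(zz^*)$ for some $z\in\mathbb C^n\setminus\{0\}$, and $\operatorname{Re}(\bar z_i(Bz)_i)=d_i\le0$. On the support of $z$, put $\delta_i=-(Az)_i/z_i$. Then $\operatorname{Re}\delta_i\ge t$. If $A'$ is the principal submatrix on this support, then $A'+\operatorname{diag}(\delta_i)$ is singular. This contradicts Lemma 2.4.

Thus (1.3) implies $A\in\overline{\mathcal D}_n$. The characterization, estimate (3.1) and the two inclusions now follow from Lemma 3.2(b) and Theorem 4.2.

The set $\mathcal D_n$ is open. Conversely, if $A$ is interior to $\mathcal U_n$, then $A-2tI$ satisfies (1.3) for some $t>0$. The first part of the proof gives $A\in\mathcal D_n$. □

### 4.3 The case of order at least six

The restriction on the order in the inclusion $\mathcal U_n\subseteq\overline{\mathcal D}_n$ is sharp.

**Theorem 4.5** *For every $n\ge6$ there is a nonempty open set of unconditionally convergent matrices that does not meet $\overline{\mathcal D}_n$. On this set (4.12) holds with one constant $c$ for all $\Omega$.*

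*Proof* First let $n=6$. Index the coordinates by pairs $(k,\pm)$, with $k$ taken modulo $3$. Define $U,V\in\mathbb R^{6\times3}$ by

$$(U\xi)_{k,\pm}=\sqrt2\,\xi_k,\qquad(V\xi)_{k,\pm}=\xi_{k+1}\pm\xi_{k+2}.$$

Then $U^TU=V^TV=4I$. The matrix $C=\frac14VU^T$ satisfies $CU=V$ and $\|C\|=1$, and it preserves the norm only on the range of $U$.

Suppose that $|Cv|\ge|v|$ for some $v\in\mathbb C^6$. Then equality holds in every component, and $v=U\xi$ for some $\xi\in\mathbb C^3$. Thus

$$|\xi_{k+1}+\xi_{k+2}|=|\xi_{k+1}-\xi_{k+2}|=\sqrt2\,|\xi_k|\qquad\text{for all }k.$$

The first equality says that $\xi_1,\xi_2,\xi_3$ are pairwise orthogonal as vectors in the plane. The second then gives $|\xi_{k+1}|^2+|\xi_{k+2}|^2=2|\xi_k|^2$, so they have equal lengths. This forces $\xi=0$.

By Lemma 2.5, the matrix $A_0=(I-C)(I+C)^{-1}$ is positive-semidefinite and lies in $\mathcal C_6$. Let $\mathcal N\subseteq\mathcal U_6$ be an open neighborhood given by Theorem 4.3.

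We have $A_0(U+V)=U-V$. Corresponding rows of $U$ and $V$ are orthogonal and have squared length $2$. For $Y=(U+V)(U+V)^T$ this gives

$$(A_0Y)_{ii}=0,\qquad Y_{ii}=4\qquad(1\le i\le6).$$

Therefore the open set

$$\{A\in\mathcal N:(AY)_{ii}<0\text{ for }1\le i\le6\}$$

contains $A_0-tI$ for small $t>0$. By Lemma 2.2 it does not meet $\mathcal D_6$. Being open, it does not meet $\overline{\mathcal D}_6$ either.

For $n>6$, use $A_0\oplus I_{n-6}$ and $Y\oplus0$. The additional diagonal entries of $A(Y\oplus0)$ vanish for every $A$, so the same argument applies. □

**Remark 4.2** For the matrices of Theorem 4.5, identity (3.3) shows that $C_\Omega$ has norm greater than one for every $\Omega$ and every diagonally weighted Euclidean norm. A nonnegative matrix with spectral radius below one is a contraction in such a norm, so $\rho(|C_\Omega|)\ge1$ as well. For the trivial splitting, the general condition $\rho(Z)<1$ of [1, Theorem 4.1] requires $\rho(|C_\Omega|)<1$. On these matrices it therefore fails for every $\Omega$, although the iteration converges for every $\Omega$.

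### 4.4 The case of large order

Theorems 4.2–4.5 might suggest that (1.3) characterizes $\mathcal U_n$ in every order. It does not, and neither does the stronger condition $A\in\mathcal C_n$ suffice.

**Theorem 4.6** *For every $n\ge121$ there is $A\in\mathcal C_n$ such that (1.2), with $\Omega=I$ and $q=0$, has an orbit of period eleven. Thus $A\notin\mathcal U_n$, although $\rho(C_\Omega S)<1$ for all $\Omega$ and all signature matrices $S$.*

*Proof* It suffices to treat $n=121$, since we may add an identity block. Let $\ell=11$ and $s>0$. Let $G\in\mathbb R^{\ell^2\times\ell}$ have the rows

$$e_k^T\quad(1\le k\le\ell),\qquad\sqrt{s/2}\,(e_k\pm e_l)^T\quad(1\le k<l\le\ell).$$

Let $\Sigma e_k=e_{k+1}$, with indices modulo $\ell$. Put

$$U=|G|,\qquad V=G\Sigma,\qquad C=V(U^TU)^{-1}U^T.$$

Then $C|Ge_k|=CUe_k=Ge_{k+1}$. So $x\mapsto C|x|$ has an orbit of period $\ell$. By Lemma 2.5, it remains to show that $|Cv|\ge|v|$ has no complex solution $v\ne0$ when $s$ is small.

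Suppose that $v$ is such a solution, and put $\xi=(U^TU)^{-1}U^Tv$. Since $Cv=V\xi$, we have $\xi\ne0$, and we scale $v$ so that $\|\xi\|^2=\ell$. Moreover,

$$\|U\xi\|^2=(U\xi)^*v\le|U\xi|^T|V\xi|.$$

Direct calculation gives

$$\|V\xi\|^2=\big(1+s(\ell-1)\big)\|\xi\|^2,\qquad\|U\xi\|^2=\big(1+s(\ell-2)\big)\|\xi\|^2+s\Big|\sum_k\xi_k\Big|^2.$$

Consequently,

$$\big\||U\xi|-|V\xi|\big\|^2\le\|V\xi\|^2-\|U\xi\|^2\le s\ell.$$

The two rows belonging to a pair $k<l$ coincide in $U$. Apply $(t-a)^2+(t-b)^2\ge\frac12(a-b)^2$ to them, and note that $\Sigma$ permutes the unordered pairs. We obtain

$$\sum_k\big(|\xi_k|-|\xi_{k-1}|\big)^2+\frac s4\sum_{k<l}\big(|\xi_k+\xi_l|-|\xi_k-\xi_l|\big)^2\le s\ell.$$

If solutions existed for a sequence $s\to0$, a limit point $\xi$ would satisfy $|\xi_k|=1$ for all $k$, and

$$\sum_{k<l}\big(|\xi_k+\xi_l|-|\xi_k-\xi_l|\big)^2\le4\ell=44.$$

Put $c_{kl}=\operatorname{Re}(\xi_k\bar\xi_l)$. Each summand equals $4-4\sqrt{1-c_{kl}^2}$, which is at least $2c_{kl}^2$. Also,

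$$\sum_{k,l}c_{kl}^2=\frac{\ell^2}2+\frac12\Big|\sum_k\xi_k^2\Big|^2\ge\frac{\ell^2}2.$$

The sum over $k<l$ above is therefore at least $\ell^2/2-\ell=49.5$, a contradiction. □

Even where (1.3) is exact, it is hard to test.

**Theorem 4.7** *It is coNP-hard to decide whether a given rational positive-semidefinite $P$-matrix is unconditionally convergent.*

*Proof* Take a connected graph with at least one edge. Let $U$ map a vector $\xi$ indexed by the vertices to the vector that has one triple

$$(\xi_a,\ \xi_b,\ -\xi_a-\xi_b)$$

for each edge $\{a,b\}$. The matrix $U$ has full column rank. Let $\Sigma$ permute each triple cyclically, and put $C=\Sigma U(U^TU)^{-1}U^T$. Then $\|C\|=1$.

As in the proof of Theorem 4.5, a complex vector $v$ satisfies $|Cv|\ge|v|$ exactly when $v=U\xi$ and

$$|\xi_a|=|\xi_b|=|\xi_a+\xi_b|\qquad\text{for every edge }\{a,b\}.$$

If $\xi\ne0$, connectedness shows that no entry of $\xi$ vanishes. The equations then say that $\xi_b/\xi_a$ is a primitive cube root of unity for every edge. Hence there is no real solution $v\ne0$, and there is a complex one exactly when the graph is 3-colorable.

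By Lemma 2.5, $A=(I-C)(I+C)^{-1}$ is a positive-semidefinite $P$-matrix. It is rational and can be computed in polynomial time.

If the graph is not 3-colorable, then $A\in\mathcal C_n$, and $A\in\mathcal U_n$ by Theorem 4.3.

If the graph is 3-colorable, color it with the cube roots of unity. This gives $v\ne0$ with $Cv=\Delta v$, where $\Delta$ is diagonal with entries $e^{\pm2\pi\mathrm i/3}$. For $z=(I+\Delta)v$ we have

$$Az=(I-\Delta)(I+\Delta)^{-1}z=-\mathrm iTz,$$

where $T$ is diagonal with entries $\pm\sqrt3$. Thus $A\notin\mathcal U_n$ by Lemma 3.2(b).

Since 3-colorability of connected graphs is NP-complete [24], the theorem follows. □

## 5 Conclusions

For the unsplit modulus iteration, diagonal stability accounts for unconditional convergence, up to boundary cases, exactly in the orders $n\le5$. In those orders, and for positive-semidefinite matrices of every order, condition (1.3) is necessary and sufficient. From order six on there are open sets of further unconditionally convergent matrices. On them the inner–outer method solves the ICP under the Lipschitz bound and the inner step count of Lemma 3.1. Unless NP equals coNP, no sufficient condition with polynomial-size certificates that can be checked in polynomial time covers all rational unconditionally convergent matrices.

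We have not characterized $\mathcal U_n$ outside $\overline{\mathcal D}_n$ for $n\ge6$, estimated the size of the neighborhood in Theorem 4.3, or treated nontrivial splittings. The least order in which (1.3) fails to be sufficient lies between $6$ and $121$ and remains open.
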